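# Change Point Detection Without Causal Sufficiency: Logarithmic Windows and the Cost of Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

Detectors of causal mechanism changes condition each variable on its parents, so they need the parents to be observed. We study the cost of dropping this requirement. The model has $n$ observed time series and any finite number of hidden ones, with a finite alphabet, bounded lags and nonparametric mechanisms. It is stable in Dobrushin's sense: the influences on each variable sum to at most $\gamma<1$. The size of a change is the largest normalized Hamming transport distance between the old and new laws of a group of observed variables.

Suppose that, once $h$ hub series are set aside, each variable has total influence at most $D$ on the observed ones. Then windows of length $D\,e^{O(1/\varepsilon+h\log(1/\varepsilon))}\log(nT)$ detect and locate all changes of size $\varepsilon$ in a record of length $T$, provided change times are a few windows apart. Neither the number of hidden series nor the in-degree enters. Conversely, for small fixed $\varepsilon$ and $D$ above a constant, the window must be polynomial in $\min\{n,D2^h\}$. Thus $O(\log n)$ hubs can raise the required window from logarithmic to polynomial in $n$, even at bounded in-degree. The lower bound uses secret sharing and probabilistically checkable proofs. The detector is not computationally efficient.

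## 1 INTRODUCTION

Monitoring systems in medicine, finance and environmental science record only part of the process they watch. A change may start in an unrecorded variable and reach the sensors through other unrecorded variables.

Gao et al. (2025) detect changes in **causal mechanisms** by splitting a discrete time series according to the values of its parents. This requires **causal sufficiency**, the absence of hidden confounders. In a cautionary example with a hidden confounder, they advise returning to the **joint distribution**.

That advice leaves a basic question open. Comparing two arbitrary laws of $n$ variables takes a number of samples exponential in $n$. A causal model with hidden variables has more structure, but the structure can be absent from every small marginal. Does causal structure still help when it cannot be seen?

For stable systems, we show that the answer depends on how widely single variables exert their influence. Our contributions are as follows.

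- We give a detector, Transport-Scan, that estimates the size of a change simultaneously for all groups of observed variables. With a bounded number of hubs and bounded influence from the other variables, windows of length $O_\varepsilon(\log(nT))$ suffice. For every stable system, $O_\varepsilon(n\log(nT))$ suffices (Theorems 4.1 and 4.2).
- We show that the costs in this bound are real. For small fixed $\varepsilon$, with $D$ above a constant and $D2^h\le n$, the shortest feasible window satisfies $\log w^*=\Theta(\log D+h+\log\log n)$. The factor $e^{\Theta(1/\varepsilon)}$ is also necessary once $n$ and $D$ exceed a multiple of $\varepsilon^{-3}$ (Theorem 4.3).
- We exhibit changes that the detector finds with logarithmic windows, although every set of fewer than $\beta n$ observed series keeps exactly the same law, for a constant $\beta>0$ (Proposition 5.1).

## 2 RELATED WORK

Gao et al. (2025) assume causal sufficiency, faithfulness and a known number of changes. Huang, Peters and Pfister (2024) define causal change points through invariance in linear models. Liu, Gao and Samworth (2021) find minimax rates for Gaussian mean changes. Recent nonparametric work treats Markov chains (Banerjee et al., 2026) and high-dimensional distributional changes (Cai et al., 2026).

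Two results on learning are closer to our upper bound. Ornstein and Weiss (1990) showed that Bernoulli processes can be consistently learned in Hamming transport distance from one trajectory. Dagan et al. (2021) used concentration under weak dependence to learn Ising models from one or a few samples. Other work learns sparse Bayesian networks (Huang, Chi and Chen, 2026) or functions under high-temperature models (Chandrasekaran et al., 2026). For graphical models with hidden nodes, Bogdanov et al. (2008) proved computational hardness. Our lower bound is statistical.

Several of our tools come from earlier work:

- The couplings and martingales follow Dobrushin (1970), Marton (1996), and Kontorovich and Ramanan (2008).
- Comparing laws through witnesses for a finite cover is the idea of Yatracos (1985).
- Lemma B.1 is in the spirit of the junta theorems of Friedgut (1998) and Austin (2016).
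- Bizeul and Klartag (2025) study the counterpart of Lemma B.2 for log-concave measures.
- The lower bound combines Shamir (1979), Ben-Sasson et al. (2006), and Papadimitriou and Yannakakis (1991). It masks information locally, as randomized encodings do (Applebaum et al., 2006).

To our knowledge, neither the upper bound nor the polynomial lower bound was known for nonparametric systems with hidden variables.

## 3 CHANGE POINTS IN A PARTIALLY OBSERVED CAUSAL TIME SERIES

### 3.1 Preliminaries

All series take values in an alphabet $\mathcal A$ of size $s$. A *system* consists of $n$ observed series, finitely many hidden series, and one mechanism $p_j$ for each series. Given the past, the variables $X_t^j$ are independent with laws $p_j(\cdot\mid X_{t-1},\dots,X_{t-\tau})$. A *node* is a pair $(j,t)$.

**Definition 3.1 (Stability).** The *influence* $c(u,v)$ of node $v$ on node $u$ is the largest total variation change in the conditional law of $X_u$ caused by changing $x_v$ alone. A system is *stable* if $\sum_v c(u,v)\le\gamma<1$ for every $u$.

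Stability defines a *backward walk*. From $u$ it moves to $v$ with probability $c(u,v)$, and it dies with the remaining probability. The probability $\pi(u,v)$ that the walk from $u$ visits $v$ is the total influence of $v$ on $u$ along all paths.

**Definition 3.2 (Hubs and reach).** A system has *type* $(h,D)$, where $D\ge1$, if at most $h$ series can be designated as hubs so that every non-hub node $v$ satisfies
$$\sum_{u\text{ observed}}\Pr(\text{the walk from }u\text{ visits }v\text{ without touching a hub})\le D .$$

Hubs may be hidden or observed. Put $\Gamma=1/(1-\gamma)$. Every stable system has type $(0,n\tau\Gamma)$, by (W1) in Appendix A. If also $\sum_u c(u,v)\le\gamma$ for every $v$, it has type $(0,\Gamma)$.

A stable system has a unique stationary law, which we denote by the same letter as the system. Fix a block length $m$. A *group* $J$ is a nonempty set of observed nodes with times in $[m]$.

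**Definition 3.3 (Size of a change).** For stable systems $P$ and $Q$, let
$$W_J(P,Q)=\min\ \mathbb E\,\frac1{|J|}\sum_{u\in J}\mathbf 1\{X_u\ne Y_u\},\qquad \Delta(P,Q)=\max_J W_J(P,Q),$$
where the minimum is over couplings of the stationary laws on $J$.

So $W_J$ is the fraction of the group that must be edited to turn the old law into the new one.

This measure also registers ordinary mechanism changes. Let $m>\tau$, and let an observed series change its mechanism from $p$ to $p'$. Suppose its old and new parents form a set of $d$ observed nodes, and let $J$ consist of the node and these parents. The triangle inequality gives $\mathbb E_Q\mathrm{TV}(p,p')\le2\,\mathrm{TV}(P_J,Q_J)$. Hence $\Delta\ge\mathbb E_Q\mathrm{TV}(p,p')/(2d+2)$.

**Assumptions.** We see the observed series at times $1,\dots,T$, after an arbitrary initial history. Unknown change times split the record into *regimes*, each governed by one system. Any number of mechanisms, hidden or observed, may change at once.

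- **A1. Stability.** Every regime is stable.
- **A2. Reach.** Every regime has type $(h,D)$. The hubs are unknown and may differ between regimes.
- **A3. Spacing.** Every regime lasts at least $4w$ steps, where $w$ is the window length.

We do not assume faithfulness, positivity, bounded in-degree or a known number of changes. Constants $c,C>0$ depend only on $\gamma,s,\tau,m$ and may change from line to line.

## 4 TRANSPORT-SCAN ALGORITHM

**Overview of Algorithm 1.** The algorithm does not try to recover the hidden graph. It uses a fixed list of test functions that separates the observed laws of all stable systems.

Let $\eta=\varepsilon/100$. Theorem B.4 provides a finite set $\mathcal C_q$ of laws on $\mathcal A^q$. It contains an $\eta$-approximation, in transport distance, to every $q$-node marginal of every stationary stable system.

For each ordered pair $\mu,\nu\in\mathcal C_q$, Kantorovich duality gives a function $f:\mathcal A^q\to[0,1]$ with $\mu f-\nu f=W(\mu,\nu)$ that changes by at most $1/q$ when one coordinate changes. Let $\mathcal F_q$ be the set of these functions.

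A window $I$ of length $w=Mm$ consists of $M$ consecutive blocks. Let $\widehat P_{I,J}f$ be the average of $f$ over the $M$ copies of the group $J$ in these blocks. For windows $I,I'$ and a stable system $P'$, define
$$\widehat W_J(I,I')=\max_{f\in\mathcal F_{|J|}}\big|\widehat P_{I,J}f-\widehat P_{I',J}f\big|,\qquad 
\widehat W_J(I,P')=\max_{f\in\mathcal F_{|J|}}\big|\widehat P_{I,J}f-P'_Jf\big|.$$

> **Algorithm 1: Transport-Scan**
> 1. **Input:** the observed record, $\varepsilon$ and $w$.
> 2. For $t=w,\dots,T-w$, compute $\max_J\widehat W_J\big((t-w,t],(t,t+w]\big)$.
> 3. When this exceeds $\varepsilon/2$, report $\hat t=t$ and skip the next $2w$ values of $t$.
> 4. For each report, set $I^-=(\hat t-2w,\hat t-w]$ and $I^+=(\hat t+w,\hat t+2w]$. Return $\widehat W_J(I^-,I^+)$ for every $J$.

### 4.1 Theoretical Guarantees

Theorem 4.1 controls the estimated distances, Theorem 4.2 controls the reported changes, and Theorem 4.3 gives lower bounds. The proofs are in Appendix B.

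**Theorem 4.1.** *Assume A1–A2. Let $0<\varepsilon\le1/2$ and $0<\delta<1$, and let $w$ be a multiple of $m$ with*
$$w\ge D\,e^{C/\varepsilon}\,\varepsilon^{-Ch}\log(2nT/\delta).\tag{1}$$
*With probability at least $1-\delta$, the following holds for all groups $J$, all length-$w$ windows $I,I'$ lying inside regimes $P,Q$ respectively, and all stable systems $P'$:*
$$\big|\widehat W_J(I,I')-W_J(P,Q)\big|\le\varepsilon/4,\qquad \big|\widehat W_J(I,P')-W_J(P,P')\big|\le\varepsilon/4 .$$

**Theorem 4.2.** *Assume A3 as well. On the same event, each report of Algorithm 1 lies within $w$ of a change time, and no change is reported twice. Every change with $\Delta\ge\varepsilon$ is reported. For each reported change, all returned group distances are accurate to $\varepsilon/4$.*

With hidden variables, the changed mechanisms need not be identifiable. Theorem 4.1 does allow any proposed explanation to be tested. Let $\mathcal H$ be a set of pairs of stable systems, for example all pairs that differ only in specified mechanisms. Reject $\mathcal H$ if no $(P',Q')\in\mathcal H$ has $\widehat W_J(I^-,P')\le\varepsilon/4$ and $\widehat W_J(I^+,Q')\le\varepsilon/4$ for all $J$. On the event above, a true explanation is never rejected. An explanation is rejected whenever all its pairs satisfy $\max\{\Delta(P,P'),\Delta(Q,Q')\}>\varepsilon/2$.

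For the lower bounds, take $T=2w$ and test "no change" against "a change with $\Delta\ge\varepsilon$ at the known time $w$". Let $w^*$ be the least $w$ for which some test has worst-case error probabilities summing to at most $1/2$ under A1–A2.

**Theorem 4.3.** *There are constants $\varepsilon_0,D_0>0$ such that, for $\varepsilon\le\varepsilon_0$:*

*(a) $w^*\ge c\min\{n,D2^h\}^{c}$ if $D\ge D_0$. This holds already for binary, lag-one systems of bounded in-degree.*

*(b) $w^*\ge e^{c/\varepsilon}$ if $\min\{n,D\}\ge C\varepsilon^{-3}$.*

*(c) $w^*\ge c\log n$.*

*Consequently, for fixed $\varepsilon\le\varepsilon_0$, $D\ge D_0$ and $D2^h\le n$,*
$$\log w^*=\Theta(\log D+h+\log\log n).$$

The hardness in (a) needs both hubs and hidden variables. With $h$ and $D$ bounded, (1) is logarithmic. With every series observed, the changes constructed in (a) alter a table with three parents, and counting finds them from $O(\log n)$ observations.

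### 4.2 Computational Complexity Analysis

Each step of the scan evaluates at most $\exp(e^{C/\varepsilon}n\log(2n))$ statistics. A group of size $q$ has about $q$ times the descriptive complexity of one node. In the absence of hubs, its statistics also concentrate about $q/D$ times faster. The two factors of $q$ cancel in the window length, but they do not cancel in the running time.

## 5 CASE STUDY

This analytic example shows why the scan includes large groups.

**Proposition 5.1.** *There are constants $D,\beta>0$ and, for infinitely many $n$, stable systems $P,Q$ of type $(0,D)$ with $\Delta(P,Q)\ge\gamma/12$ and the following property. The entire record of any set of fewer than $\beta n$ observed series has the same law whether or not $P$ changes to $Q$.*

*Proof.* For each $d\ge4$ and infinitely many $n$, there is a binary $(3n/d)\times n$ matrix with three ones per column and $d$ per row, in which any fewer than $\beta(d)n$ columns are linearly independent (Gallager, 1963).

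Give each row a hidden series of independent fair signs $Z_a$. Let $\chi_i(Z)$ be the product of the three signs in column $i$. Under $P$, the observed variables are fair signs. Under $Q$, variable $i$ has conditional mean $\theta\chi_i(Z_{t-1})$, where $\theta=\gamma/3$. Both systems are stable and have type $(0,d)$.

By linear independence, every nonempty product of fewer than $\beta n$ observed signs at one time has mean zero. Different times are independent. This proves the statement about records.

The function $f(x)=\frac1{2n}\max_z\sum_ix_i\chi_i(z)$ changes by at most $1/n$ per coordinate. We have $Qf\ge\theta/2$. Hoeffding's maximal inequality gives $Pf\le\frac12\sqrt{6\log2/d}$, which is at most $\theta/4$ for large $d$. ∎

Any test that reads fewer than $\beta n$ series therefore has power at most its level, however long the record is. The same holds for a Bonferroni combination of such tests. Algorithm 1 finds this change with $w=O(\log(nT))$.

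## 6 CONCLUSION

In stable finite-alphabet systems, hidden variables alone do not make change detection statistically expensive. At a fixed small accuracy, and in the range covered by Theorem 4.3, the window length is determined up to a polynomial by $D$, $2^h$ and $\log n$. The limitations are listed in Appendix C.

## Appendix Outline

Appendix A collects basic facts and the cited results. Appendix B.1 constructs the cover, B.2 proves Theorems 4.1 and 4.2, and B.3 proves Theorem 4.3. Appendix C discusses limitations.

## A Preliminaries

A *network* is a finite ordered set of nodes, each drawn from a kernel $p_v(\cdot\mid x_{<v})$. A kernel is *stable* if its influences sum to at most $\gamma$, and a network is stable if all its kernels are. A stable system, run for finitely many steps from a fixed history, is a stable network.

A function $g$ with values in a normed space has *constants* $b$ if changing $x_v$ alone changes $g$ by at most $b_v$. We use three facts.

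**(W1)** A walk visits at most $\Gamma$ nodes in expectation. In a system, $\pi(u,v)\le\gamma^{\lceil\ell/\tau\rceil}$ when $v$ precedes $u$ by $\ell\ge0$ time steps. These bounds sum over $\ell$ to at most $\tau\Gamma$.

**(W2)** Start two copies of a system from different histories and couple each node maximally. By induction, a node $\ell$ steps later disagrees with probability at most $\gamma^{\lceil\ell/\tau\rceil}$. This remains true if some series are forced to follow the same values in both copies. It also gives uniqueness of the stationary law.

**(W3)** Integrating $x_v$ against $p_v$ increases the constant at $z$ by at most $b_vc(v,z)$, by maximal coupling. Now integrate out a set $U$, from its last node to its first. The resulting constant at $z\notin U$ is at most the mass arriving at $z$ when walks start with masses $b$ and stop at their first node outside $U$.

**Lemma A.1.** *In a stable network, let $g$ be real-valued with constants $b$, and let $S$ be a set of nodes. Let $\bar g(z)=\mathbb E[g\mid\mathrm{do}(X_S=z)]$ be the result of integrating out the complement of $S$. For $v\notin S$, let $\omega_v$ be the mass of walks from $b$ that reach $v$ without touching $S$. Then*
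$$g(X)-\bar g(X_S)=\mathsf M(X_S),$$
*where, for each fixed $z\in\mathcal A^S$, $\mathsf M(z)$ is a sum of martingale differences with conditional ranges at most $\omega_v$. In particular,*
$$\Pr\big(|g(X)-\bar g(X_S)|\ge x\big)\le2s^{|S|}\exp\Big(-2x^2\Big/\sum_{v\notin S}\omega_v^2\Big).\tag{2}$$

*Proof.* Let $g_v$ be $g$ with all nodes after $v$ and outside $S$ integrated out. By (W3), its constant at $v\notin S$ is at most $\omega_v$. Put
$$\mathsf M(z)=\sum_{v\notin S}\Big(g_v-\int g_v\,dp_v\Big)\big(X_{\le v},\,z_{S\cap\{>v\}}\big).$$
Each term has conditional mean zero given $X_{<v}$, and conditional range at most $\omega_v$. At $z=X_S$ the sum telescopes to $g(X)-\bar g(X_S)$. Azuma–Hoeffding and a union bound over $z$ give (2). ∎

We also use the following published results.

**Fact A.2 (Audenaert, 2014, Theorem 9).** For density matrices $\rho,\sigma$ and $0<\alpha<1$, the quantum relative entropy satisfies
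$$\mathsf S\big(\rho\,\|\,\alpha\rho+(1-\alpha)\sigma\big)\le\tfrac12\|\rho-\sigma\|_1\log(1/\alpha).$$

**Fact A.3 (Linear PCPs of proximity; Ben-Sasson et al., 2006).** There are constants $d_0\ge3$ and $\kappa>0$ with the following property. For every subspace $\mathcal W\subseteq\mathbb F_2^{N'}$ there is a list of $\mathrm{poly}(N')$ linear forms in variables $(y,\xi)$, with $y\in\mathbb F_2^{N'}$, each involving at most $d_0$ variables, such that:

- If $y\in\mathcal W$, some $\xi$ makes all the forms vanish.
- If $y$ is at Hamming distance at least $N'/128$ from $\mathcal W$, every $\xi$ leaves at least a fraction $\kappa$ of the forms nonzero.

This is their constant-query verifier applied to a linear circuit. In that case each test is a conjunction of boundedly many parity constraints, which we list separately.

**Fact A.4 (Expanders; see Papadimitriou and Yannakakis, 1991).** For some constant $d_1$, there are graphs of every order with degrees at most $d_1$ in which each set containing at most half the vertices has at least as many outgoing edges as vertices.

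## B Theoretical Guarantees

Throughout, $0<\eta\le1/2$.

### B.1 Covering the observed laws

The first lemma removes all but a bounded number of hidden nodes per observed node.

**Lemma B.1.** *In a stable network, let $J$ be a set of $q$ nodes. Put $b=\mathbf 1_J/q$ and $\omega_v=\sum_ub_u\pi(u,v)$. There are a set $S\supseteq J$ with $|S|\le qe^{C/\eta}$ and stable kernels $\bar p_u$, $u\in S$, depending only on earlier nodes of $S$, such that*
$$\sum_{u\in S}\omega_u\,\mathbb E\,\mathrm{TV}\big(p_u(X),\bar p_u(X)\big)\le\eta,\qquad b_z+\sum_{u\in S}\omega_u\bar c(u,z)\le\omega_z\quad(z\in S).\tag{3}$$
*Here $\bar c$ denotes the influences of the kernels $\bar p_u$.*

*Proof.* For $k\ge q$, let $S$ consist of $J$ and the $k$ nodes of largest weight, so that $|S|\le2k$. Define $\bar p_u$ by integrating the complement of $S$ out of $p_u$.

By (W3), $\bar c(u,z)$ is at most the probability that the walk from $u$ first returns to $S$ at $z$. These probabilities sum to at most $\gamma$, so $\bar p_u$ is stable. Decomposing a walk from $J$ at its previous visit to $S$ gives the second inequality in (3).

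For subsets $B_u\subseteq\mathcal A$, put $g=\sum_{u\in S}\omega_up_u(B_u\mid x)$. The same decomposition shows that the weights of $g$ in Lemma A.1 are at most $\omega_v$. Also, $\sum_{u\in S}\omega_u\mathrm{TV}(p_u,\bar p_u)$ is the maximum of $g-\bar g$ over the sets $B_u$. There are $(s2^s)^{|S|}$ choices of these sets and of $z$. The sub-Gaussian maximal inequality therefore bounds the first sum in (3) by
$$\Big(2sk\sum_{i>k}\omega_{(i)}^2\Big)^{1/2},$$
where $\omega_{(1)}\ge\omega_{(2)}\ge\cdots$ are the sorted weights, padded with zeros.

It remains to choose $k$. Let $k_a=q2^a$ and $\beta_a=k_a\omega_{(k_a)}$. Since $\sum_v\omega_v\le\Gamma$, we have $\sum_a\beta_a\le2\Gamma$. Grouping ranks dyadically gives
$$\sum_{a\ge0}\Big(k_a\sum_{i>k_a}\omega_{(i)}^2\Big)^{1/2}\le\sum_{a\ge0}\sum_{a'\ge a}2^{(a-a')/2}\beta_{a'}\le7\Gamma .$$
So some $a<\lceil7\Gamma\sqrt{2s}/\eta\rceil$ makes the error at most $\eta$. ∎

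Listing all tables on $e^{C/\eta}$ nodes would cost a second exponential. The next lemma avoids it.

**Lemma B.2.** *Let $Q$ be a stable network and let $\sum_vb_v\le2$. The $[0,1]$-valued functions with constants $b$ can be partitioned into at most $\exp(e^{C/\eta})$ cells of $L^1(Q)$-diameter at most $\eta$.*

*Proof.* For a positive semidefinite matrix $A$ with eigenvalues $\lambda_i$, put $\mathrm{Ent}(A)=\sum_i\lambda_i\log(\mathrm{Tr}A/\lambda_i)$. It vanishes on matrices of rank at most one.

*Step 1: one node.* Suppose $A_1,\dots,A_s$ are pairwise within $\omega$ in trace norm. We claim that, for any probability vector $p$,
$$\mathrm{Ent}\Big(\sum_ip_iA_i\Big)-\sum_ip_i\,\mathrm{Ent}(A_i)\le2\omega\log s.\tag{4}$$
Write $t_i=\mathrm{Tr}A_i$, $\bar t=\sum_ip_it_i$, $\alpha_i=p_it_i/\bar t$ and $\rho_i=A_i/t_i$, omitting zero terms. The left side equals $\bar t\sum_i\alpha_i\mathsf S(\rho_i\|\sum_j\alpha_j\rho_j)$.

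Let $t_*$ be the largest trace. Then $\|\rho_i-\rho_*\|_1\le2\omega/t_*$, so $\frac12\|\rho_i-\rho_j\|_1\le2\omega/t_*$. By Fact A.2, the left side of (4) is at most $\bar t\,(2\omega/t_*)\sum_i\alpha_i\log(1/\alpha_i)\le2\omega\log s$.

*Step 2: low rank.* Let $F$ take values in a Euclidean unit ball and have constants $b$. Put $A(x)=F(x)F(x)^\top/|F(x)|$, with $A=0$ where $F=0$. This function has constants $3b$ in trace norm.

By (W1) and (W3), the constants of $\mathbb E[A\mid X_{\le v}]$ at $v$ sum over $v$ to at most $6\Gamma$. Apply (4) at each node and telescope. Since $\mathrm{Ent}(A(X))=0$, we obtain
$$\mathrm{Ent}(\mathbb EA)\le B:=12\Gamma\log s .$$

The $i$th largest eigenvalue of $\mathbb EA$ is at most $\mathrm{Tr}(\mathbb EA)/i$. Hence the eigenvalues after the first $K$ sum to at most $B/\log K$. Let $\Pi$ project onto the top $K$ eigenvectors. Cauchy–Schwarz gives
$$\big(\mathbb E|F-\Pi F|\big)^2\le\mathbb E|F|\cdot\mathbb E\frac{|F-\Pi F|^2}{|F|}\le\frac{B\,\mathbb E|F|}{\log K}.$$

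Take $K=\lceil e^{4B/\eta}\rceil$. If $\mathbb E|F|>\eta$, the residual $F-\Pi F$ has at most half that mean norm, and it still has constants $b$. After at most $\lceil\log_2(1/\eta)\rceil$ repetitions we obtain a linear map $\mathsf L$ of rank $K'\le e^{C/\eta}$ with $\mathbb E|F-\mathsf LF|\le\eta$.

*Step 3: packing.* Let $f_1,\dots,f_N$ be functions in the class at pairwise $L^1(Q)$-distance more than $5\eta$. Apply Step 2 to $F=(f_i)_i/\sqrt N$. The functions $g_i=\sqrt N(\mathsf LF)_i$ lie in a space of dimension at most $K'$, and $N^{-1}\sum_i\mathbb E|f_i-g_i|\le\eta$.

At least half of the $g_i$ are within $2\eta$ of $f_i$. These have norm at most $3$ and are $\eta$-separated. A volume comparison gives $N/2\le(1+6/\eta)^{K'}$. A maximal separated family yields cells of diameter $10\eta$. Rescale $\eta$. ∎

**Lemma B.3.** *For each stable network $Q$ on $N$ nodes, there is a set $\mathcal N(Q)$ of stable kernels with $\log|\mathcal N(Q)|\le e^{C/\eta}\log(N+2)$ such that every stable kernel $p$ on these nodes has some $\tilde p\in\mathcal N(Q)$ with $\mathbb E_Q\mathrm{TV}(p,\tilde p)\le\eta$.*

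*Proof.* Append $p$ as a last node and apply Lemma B.1 to that node alone. Up to error $\eta/2$, we may replace $p$ by a stable kernel depending on at most $K=\lceil e^{C/\eta}\rceil$ nodes.

Round its influences up to multiples of $1/K$. The resulting vector $b$ has sum at most $2$, and there are at most $((N+1)(K+1))^K$ such vectors. For each $b$, apply Lemma B.2 at accuracy $\eta/s$ to each of the $s$ coordinates of the kernel. Keep one stable kernel from every product cell that contains one. ∎

**Theorem B.4.** *There is a set $\mathcal C_q$ of laws on $\mathcal A^q$, with*
$$\log|\mathcal C_q|\le q\,e^{C/\eta}\log(2q),$$
*that approximates every $q$-node marginal of every stationary stable system to within $\eta$ in normalized Hamming transport distance.*

*Proof.* Fix a choice of $\mathcal N(Q)$ for each $Q$. Build networks with at most $N=\lceil qe^{C/\eta}\rceil$ nodes, one node at a time, always taking the next kernel from $\mathcal N$ of the network built so far. Let $\mathcal C_q$ contain all their marginals on ordered $q$-tuples. The number of choices gives the stated size.

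Now take a stationary stable system and a set $J$ of $q$ nodes. By (W2), at cost $\eta$ we may replace the system by a finite network started far enough in the past. Apply Lemma B.1 to obtain $S$ and the kernels $\bar p_u$.

Construct a network $Q$ on $S$ in order. At node $u$, choose $\tilde p_u\in\mathcal N(Q_{<u})$ with $\mathbb E_{Q_{<u}}\mathrm{TV}(\bar p_u,\tilde p_u)\le\eta$. The $J$-marginal of $Q$ belongs to $\mathcal C_q$.

Couple the original network $X$ with $Y\sim Q$, maximally at each node of $S$. Then $e_u=\Pr(X_u\ne Y_u)$ satisfies
$$e_u\le\mathbb E\,\mathrm{TV}\big(p_u(X),\bar p_u(X)\big)+\sum_{z\in S}\bar c(u,z)e_z+\eta .$$
Multiply by $\omega_u$, sum over $S$ and use both parts of (3). This gives $\sum_zb_ze_z\le(1+\Gamma)\eta$, which bounds the transport distance on $J$. Rescale $\eta$. ∎

### B.2 Proofs of Theorems 4.1 and 4.2

Let $\eta=\varepsilon/100$. For stable $P,Q$, approximate $P_J$ and $Q_J$ by members of $\mathcal C_q$, where $q=|J|$, and use the witness for that pair. This gives
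$$W_J(P,Q)-4\eta\le\max_{f\in\mathcal F_q}|P_Jf-Q_Jf|\le W_J(P,Q).\tag{5}$$
Since $2\cdot9\eta+4\eta\le\varepsilon/4$, it suffices to prove that, with probability at least $1-\delta$,
$$|\widehat P_{I,J}f-P_Jf|\le9\eta\tag{6}$$
for all triples $(I,J,f)$ with $I$ inside a regime $P$.

By Theorem B.4, we can take $L=e^{C/\eta}\log(2nT/\delta)$ so that there are at most $e^{qL}$ triples with $|J|=q$, and so that $e^{-L}\le\min\{\delta,\eta\}/16$. Events of probability at most $2e^{-2qL}$, one per triple, then have total probability at most $\delta/4$.

Fix a triple and condition on the full history before $I$. Write $G=\widehat P_{I,J}f$. It has constant $1/(qM)$ at each of $qM$ observed nodes. By (W2), $|\mathbb EG-P_Jf|\le\tau\Gamma/M\le\eta$. Put
$$q_0=\Gamma Dhm\log s/\eta^2 .$$

**Small groups, $q\le q_0$.** Apply (2) with $S=\varnothing$. By (W1), the weights are at most $\tau\Gamma/M$ and sum to at most $\Gamma$. Hence
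$$\Pr(|G-\mathbb EG|\ge\eta)\le2\exp\big(-2\eta^2M/(\tau\Gamma^2)\big)\le2e^{-2qL},$$
because (1) ensures $M\ge\tau\Gamma^2q_0L/\eta^2$.

**Large groups, $q>q_0$.** Let $S$ be the set of hub nodes in $I$, so that $|S|\le hmM$. By A2, the weights in Lemma A.1 are at most $D/(qM)$. They sum to at most $\Gamma$. Therefore
$$\Pr\big(|G-\bar G(X_S)|\ge\eta\big)\le2s^{hmM}e^{-2\eta^2qM/(\Gamma D)}\le2e^{-\eta^2qM/(\Gamma D)}\le2e^{-2qL}.\tag{7}$$
The last step uses $M\ge2\Gamma DL/\eta^2$, which follows from (1). Since $G,\bar G\in[0,1]$, we also get $\mathbb E|G-\bar G|\le2\eta$. If there are no hubs, then $\bar G=\mathbb EG$ and (6) follows.

Otherwise we must control $\bar G$ for all $J$ and $f$ together. Choose $H=O(\log(1/\eta))$ with $\gamma^{H/\tau}\le\eta$. Let $Z^{(a)}$ list the hub values in block $a$ and in the $H$ preceding steps. It has at most $k=h(H+m)$ coordinates.

Start the system from a fixed state $H$ steps before a block and force the hubs to follow $z$. Let $\phi_{J,f}(z)\in[0,1]$ be the resulting mean of $f$. Put
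$$\Psi=\frac1M\sum_{a>\lceil H/m\rceil}\phi_{J,f}(Z^{(a)}).$$
By (W2), and since $\lceil H/m\rceil\le\eta M$, we have $|\bar G-\Psi|\le2\eta$.

Replace $\phi_{J,f}$ in $\Psi$ by the indicator of a set of hub configurations. By (W1), the weights of this average are at most $k\tau\Gamma/M$ and sum to at most $k\Gamma$. Apply (2) with $S=\varnothing$ and take a union bound over the at most $2^{s^k}$ sets and $T$ windows. With probability at least $1-\delta/4$, all these averages are within $\eta$ of their means, provided
$$M\ge Ck^2\eta^{-2}\big(s^k+\log(2T/\delta)\big).$$
This follows from (1), because $s^k\le\eta^{-Ch}$.

Every $[0,1]$-valued function is a mixture of indicators. So on this event $|\Psi-\mathbb E\Psi|\le\eta$ for all $J$ and $f$. Outside the events in (7),
$$|G-\mathbb EG|\le|G-\bar G|+|\bar G-\Psi|+|\Psi-\mathbb E\Psi|+\mathbb E|\Psi-\bar G|+\mathbb E|\bar G-G|\le8\eta .$$
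Adding the bias proves (6), and hence Theorem 4.1. ∎

For Theorem 4.2, note that the scan statistic is at most $\varepsilon/4$ unless a change time lies in $(t-w,t+w)$. At a change time with $\Delta\ge\varepsilon$, it is at least $3\varepsilon/4$. Skipping $2w$ steps removes all further alarms for the same change. By A3, it removes none for the next change. Also by A3, the windows $I^-$ and $I^+$ lie in the two regimes adjacent to the reported change, so Theorem 4.1 applies to them. ∎

### B.3 Proof of Theorem 4.3

In each construction, the hidden series are independent fair bits, including at time zero. Observed variables are signs whose means depend on the hidden bits of the previous step. Unused observed series are fair signs.

We first record a way to bound $\Delta$ from below. Suppose the observed variables in use form batches of size $R$, with a common conditional mean in each batch. Let $\mathcal M$ be the set of possible vectors of batch means under $P$. Write $\mathrm{dist}(\mu,\mu')$ for the average over batches $i$ of $|\mu_i-\mu_i'|/2$.

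Let $f(x)$ be the distance from the empirical batch means to $\mathcal M$. This function is 1-Lipschitz for normalized Hamming distance. The empirical means have expected distance at most $1/(2\sqrt R)$ from the conditional means $\mu$. Therefore
$$\Delta(P,Q)\ge\mathbb E_Q\,\mathrm{dist}(\mu,\mathcal M)-R^{-1/2}.\tag{8}$$

**Part (a).** The mechanisms will store a secret table $\ell:\{0,1\}^r\to\mathbb F_2$, where $r$ is a multiple of $8$. The hubs select a point $z\in\{0,1\}^r$. One observation will reveal nothing about $\ell$ outside the ball
$$B(z)=\{x:|x-z|<r/8\},$$
where $|\cdot|$ is Hamming weight. Yet changing $\ell(z)$ will move that observation by a constant transport distance.

*Step 1: share the table.* Take a field of characteristic two with between $r+1$ and $2r$ elements, and distinct nonzero elements $\alpha_1,\dots,\alpha_r$. A *sharing* is a family $(g_x)_{x\in\{0,1\}^r}$ of polynomials of degree at most $7r/8$.

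There are $2r$ parties, indexed by $(k,a)\in[r]\times\{0,1\}$. Party $(k,a)$ holds the values $g_x(\alpha_k)$ for all $x$ with $x_k=a$. Write these values in bits and encode them by a binary linear code of length $N=2^{O(r)}$ and distance at least $N/4$. Concatenation gives a vector $y(g)\in\mathbb F_2^{2rN}$ that is $\mathbb F_2$-linear in $g$.

Let $\mathcal W=\{y(g):g_x(0)=0\text{ for all }x\}$. Let $y_\ell$ encode the constant polynomials $g_x=\ell(x)$. Call the parties $(k,z_k)$ *active* at $z$. Two properties hold.

- **(S1)** If $\ell$ vanishes on $B(z)$, some $y\in\mathcal W$ agrees with $y_\ell$ on all active parties. For $x\in B(z)$, take $g_x=0$. For any other $x$, at most $7r/8$ active parties hold a value of $g_x$. Interpolate those values together with $g_x(0)=0$.
- **(S2)** If $\ell(z)=1$ and $y\in\mathcal W$, then $y+y_\ell$ has weight at least $N/4$ on each of at least $r/8$ active parties. Indeed, its polynomial at $x=z$ is nonzero, so it has at most $7r/8$ roots.

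*Step 2: make the checks local.* Apply Fact A.3 to $\mathcal W$. From $z$ and an arbitrary assignment $(y,\xi)$, form a word with three parts:

1. the bits of $z$;
2. the values of the linear forms at $(y,\xi)$;
3. the bits of $y+y_\ell$ belonging to the active parties.

Repeat the entries within each part equally often, so that the three parts have a common length $\Lambda=2^{O(r)}$. An entry of part 3 reads $z_k$ and two bits of $y$. So every entry reads at most $d_0$ variables.

Give each occurrence of a variable of $(y,\xi)$ its own copy. Join the copies of each variable by an expander from Fact A.4. Add a fourth part that lists, for each edge, the sum of its endpoints. Let $u$ be the vector of all copies, and call the whole word $v_\ell(z,u)$. Its length is at most $C\Lambda$.

*Step 3: privacy.* Suppose $\ell$ and $\ell'$ agree on $B(z)$. By (S1), some $y\in\mathcal W$ agrees with $y_{\ell+\ell'}$ on the active parties. Choose $\xi$ that makes all forms vanish at $(y,\xi)$. Let $u_0$ assign these values to all copies. Then
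$$v_{\ell'}(z,u)=v_\ell(z,u+u_0)\quad\text{for every }u.$$
Hence, for uniform $u$, the law of $v_\ell(z,u)$ depends only on $z$ and the restriction of $\ell$ to $B(z)$.

*Step 4: separation.* Suppose $\ell(z)\ne\ell'(z)$. We claim that $v_{\ell'}(z,u')$ and $v_\ell(z',u)$ differ in at least $\min\{\kappa,1/256\}\Lambda$ positions, for all $z',u,u'$.

If $|z-z'|\ge r/256$, part 1 supplies these positions. Otherwise, define $(y,\xi)$ by taking the majority value of $u+u'$ over the copies of each variable. Assume first that all copies agree with their majority.

If $y$ is at distance at least $rN/64$ from $\mathcal W$, Fact A.3 gives $\kappa\Lambda$ differences in part 2. If not, apply (S2) to $\ell+\ell'$ and a nearest point of $\mathcal W$, and keep only the indices $k$ with $z_k=z_k'$. Before repetition, part 3 then has at least
$$\Big(\frac r8-\frac r{256}\Big)\frac N4-\frac{rN}{64}\ge\frac{rN}{128}$$
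differences among its $rN$ entries.

In general, each copy that disagrees with its majority removes at most one of these differences. By expansion, part 4 contains at least as many differences as there are such copies. This proves the claim.

*Step 5: the time series.* Let all bits of $z$ and $u$ be hidden series. For each entry $v_i$ of the word, create $R$ observed series with conditional mean $\theta(-1)^{v_i}$, where $\theta=\gamma/d_0$. Call this system $P_\ell$.

It is stable, has in-degree at most $d_0$, and uses $n_0\le R\,2^{Cr}$ observed series. It has type $(0,n_0)$. With the bits of $z$ as hubs, it also has type $(r,D_0)$, where $D_0=(1+d_1)R$.

Suppose $\ell$ and $\ell'$ differ on at least a quarter of the cube. Step 4 and (8) give $\Delta(P_\ell,P_{\ell'})\ge c\theta-R^{-1/2}$. Fix $R$ to be a constant large enough that this is at least some $\varepsilon_0>0$.

*Step 6: indistinguishability.* Under the null, draw $\ell$ uniformly and use $P_\ell$ throughout. Under the alternative, switch at time $w$ to $P_{\ell'}$ for an independent uniform $\ell'$. By Hoeffding's inequality, the change has size at least $\varepsilon_0$ except with probability $e^{-2^r/8}$.

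Condition on the $2w$ hub vectors that drive the observations. If their balls are pairwise disjoint, the relevant restrictions of the tables are independent and uniform under both hypotheses. By Step 3, the two conditional laws of the record then coincide.

Two balls intersect only if their centers are within distance $r/4$, which has probability at most $e^{-r/8}$. So the error probabilities of any test sum to at least
$$1-2w^2e^{-r/8}-e^{-2^r/8}.$$
This forces $w\ge e^{r/16}/3$.

Finally, put $K=\min\{n,D2^h\}$. For large $K$, choose $r=\Theta(\log K)$ with $n_0\le\sqrt K$ and $2^r\le\sqrt K$. Either $D\ge\sqrt K\ge n_0$ or $2^h\ge\sqrt K\ge2^r$, so A2 holds. This proves (a). Bounded $K$ is absorbed into $c$.

**Part (b).** Let $k=\lfloor\gamma/(16\varepsilon)\rfloor$. Take hidden signs $z\in\{\pm1\}^k$ and a table $\sigma:\{\pm1\}^k\to\{\pm1\}$. Use $2k$ batches of size $R=\lceil(16k/\gamma)^2\rceil$. The first $k$ batches have means $\gamma z_i$, and the others have mean $\gamma\sigma(z)/k$. The system is stable and has type $(0,2kR)$, with $2kR\le C\varepsilon^{-3}$.

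If $\sigma'(z)\ne\sigma(z)$, the mean vector under $\sigma'$ is at distance at least $\gamma/(2k)$ from every mean vector possible under $\sigma$. By (8), tables that differ on a quarter of the cube give $\Delta\ge\gamma/(16k)\ge\varepsilon$.

Compare one uniform table with two independent ones, as in Step 6. The conditional laws coincide unless a value of $z$ repeats. The errors therefore sum to at least $1-2w^22^{-k}-e^{-2^k/8}$. This proves (b), after decreasing $\varepsilon_0$ if necessary.

**Part (c).** Under the null, all observed series are fair signs. Under the alternative, one uniformly chosen series has mean $1/2$ after time $w$, so $\Delta\ge1/4$. The $\chi^2$-divergence from the null is $((5/4)^w-1)/n$. Errors summing to at most $1/2$ require this divergence to be at least $1$, which proves (c).

The final assertion of Theorem 4.3 follows from (a), (c) and (1) with $T=2w$. ∎

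## C Limitations

**Exponents.** The upper and lower bounds agree up to a polynomial. We have not determined the exact power of $D$ or the base of the exponential in $h$.

**Computation.** The scan evaluates exponentially many statistics, and the constants are large. The results concern the information in the data and do not give a practical detector.

**Model.** Hidden and observed variables have a fixed finite alphabet, lags are bounded, and changes are abrupt. Assumption A3 allows simultaneous changes but excludes closely spaced ones. Choosing $w$ requires bounds on $\gamma,s,\tau,h$ and $D$.

**Signal.** The quantity $\Delta$ averages over a group and concerns observed laws only. It can be small for a change confined to one variable with very many parents, and it is zero for a hidden change that leaves the observed laws intact.
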